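# The cost of assembling a DAG network from series, parallel, and fusion modules

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep feedforward neural networks (DNNs) are commonly assembled by nesting series, parallel, and fusion modules, although any directed acyclic graph (DAG) can carry a network. We ask what this restriction costs when a function must be reproduced exactly and the channels between modules have dimension at most $w$. For a one-channel convolutional network with $d$ inputs, $d(d+1)/2$ neurons, and weights $\pm1$, the cost is $2^{\Theta(d/w)}$ non-linear nodes, for all $w$ up to a constant fraction of $d$. For almost every densely connected ReLU network with $N$ neurons and at least $N$ inputs, we determine the exponent up to a factor $O(\log N)$. The lower bounds allow any depth, any real weights, and arbitrary piecewise linear or smooth maps at the nodes. They extend to all graphs of small treewidth. The proof un-rectifies a network repeatedly at random points and follows a rank attached to each sub-network.

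## 1 Introduction

Hwang and Tung [1] represent DNNs as DAGs and analyze them through three modules. The series module composes two networks, the parallel module sends one signal to several networks, and the fusion module combines their results. They leave open whether their axiomatic construction accounts for every DAG network.

If dimensions are unrestricted, series modules alone reproduce any network function, because one long vector can store all values computed so far. This suggests a quantitative question: **if the channels have dimension at most $w$, how large must a nesting of the three modules be to reproduce a given DAG network?**

One solution is to recompute each intermediate value whenever it is needed, which takes exponentially many nodes. A different network, however, need not compute the same intermediate values. Counting partition regions does not exclude a shortcut, since a narrow chain can already have exponentially many regions [2]. We show that recomputation is nevertheless optimal up to a constant factor in the exponent for an explicit network, and up to a logarithmic factor in the exponent for almost every dense network.

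Let $S_w(f)$ be the least number of non-linear nodes in a nesting of modules of width $w$ that computes $f$. Our results are as follows.

- Let $G_d$ be obtained by taking the absolute values of $d$ inputs and then absolute differences of neighbours until one number remains. Then
$$\frac{d-1}{318\,w}-1\;\le\;\log_2 S_w(G_d)\;\le\;\Big\lceil \frac{3d}{w}\Big\rceil .$$
- Every function $F$ computed by $N$ scalar neurons satisfies $\log_2S_w(F)\le\lceil N/w\rceil$. For almost every densely connected ReLU network with at least $N$ inputs,
$$\log_2S_w(F)\;\ge\;\frac{N-1}{318\,w\,(1+\ln N)}-1 .$$
- Both lower bounds follow from a trade-off between size and treewidth that holds for every DAG. For example, every ReLU network of polynomial size that computes $G_d$ has treewidth $\Omega(d/\log d)$, even after its input and output nodes are deleted.

To our knowledge, these are the first super-polynomial lower bounds for ReLU networks of arbitrary constant treewidth with unrestricted depth, weights, and access to the input.

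Section 2 reviews related works. Section 3 defines the networks and gives the upper bounds. Section 4 presents the lower bounds, and Section 5 discusses their limits. Two longer proofs appear in the appendices.

**Notation:** Bold letters denote vectors and matrices, and $\mathbf e_i$ is the $i$-th coordinate vector. CPWL means continuous and piecewise affine with finitely many pieces. A map $f$ is *homogeneous* if $f(\delta\mathbf x)=\delta f(\mathbf x)$ for all $\delta\ge0$.

## 2 Related works

Series and parallel composition do not generate all graphs [3], a fact that Lim and Yoshida [4] use in their study of dynamic programs. The pyramid graph underlying $G_d$ is a classical hard case for pebbling [5]. Such statements concern a prescribed graph. They do not apply to a different network that happens to compute the same function.

The closest results for DNNs exchange width for depth. Lu et al. [6] proved a polynomial lower bound for this exchange. Vardi, Yehudai, and Shamir [7] showed that polynomial overhead suffices for approximation at width $O(d)$. Hanin [8] obtained exact representations on a cube at width $d+3$, and Stier [9] gives exact serializations of shallow networks. The last two constructions reserve some channels for carrying the input and compute in the others. Our bounds show that, for deep targets, any construction of this form with a constant number of working channels can require exponential depth.

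Other lower bounds restrict the depth, as in [2, 10] and Safran's recent hierarchies [11, 12], or the signs of the weights, as in the work of Hertrich and Loho [13]. For Boolean circuits of bounded treewidth, nearly quadratic lower bounds are known [14]. By Barrington's theorem [15], a Boolean counterpart of our separation would separate non-uniform $\mathrm{NC}^1$ from $\mathrm P/\mathrm{poly}$. Our argument avoids this obstacle because it uses exactness on real inputs.

Several ingredients of the proof are borrowed. Un-rectifying replaces an activation by a data-dependent linear map [1, 16]. We apply it on region boundaries, where it becomes directional differentiation [17]. Simplifying a circuit by random restrictions goes back to Subbotovskaya [18], and restrictions of the input are used for ReLU networks of small depth in [10, 11]. The separator argument is standard [19, 20]. Lemma 14 is the connection between triangular matrices and tree codes studied by Pudlák [21]. The new step is the rank of Section 4.1, which measures progress on a whole sub-network regardless of its depth or number of pieces.

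## 3 DNNs and modular representations

### 3.1 Activation functions and non-linear transformations

The *localization* of a map $f$ at $\mathbf v$ is its one-sided directional derivative,
$$f[\mathbf v](\mathbf x)=\lim_{\delta\downarrow0}\frac{f(\mathbf v+\delta\mathbf x)-f(\mathbf v)}{\delta}.$$
It is homogeneous, and $f[\mathbf 0]=f$ when $f$ is homogeneous. We make one assumption on the maps used in a network.

**(A)** The map is locally Lipschitz, and its localization at every point exists and is CPWL.

All CPWL maps satisfy (A), including point-wise activations, max-pooling, and MaxLU. So do all continuously differentiable maps, including sigmoid, tanh, softmax, and products.

**Lemma 1** ([17]). *If $g$ and $\sigma$ satisfy (A), then so does $\sigma\circ g$, and $(\sigma\circ g)[\mathbf v]=\sigma[g(\mathbf v)]\circ g[\mathbf v]$.*

*Proof.* We have $g(\mathbf v+\delta\mathbf x)=g(\mathbf v)+\delta\, g[\mathbf v](\mathbf x)+o(\delta)$. Since $\sigma$ is locally Lipschitz, the last term changes its value by $o(\delta)$. This gives the formula. Local Lipschitz continuity and the CPWL property are preserved by composition. ∎

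### 3.2 Modules and bag width

A *network* $\mathcal N$ is a finite DAG with an input node carrying $\mathbf x\in\mathbb R^d$, a set $V$ of hidden nodes, and an output node. A hidden node $a$ has a dimension $n_a\ge1$ and computes
$$\mathbf h_a=\sigma_a\Big(\mathbf W_{a}\mathbf x+\sum_{b\in V:\;b\to a}\mathbf W_{ab}\mathbf h_b+\mathbf b_a\Big),\tag{1}$$
where $\sigma_a:\mathbb R^{n_a}\to\mathbb R^{n_a}$ satisfies (A). The output is a real affine function of $\mathbf x$ and the vectors $\mathbf h_a$. Absent arcs have zero matrices. In [1], non-linear maps are attached to arcs; inserting a node in each such arc gives the form (1). Concatenation is a sum of vectors padded with zeros.

The *size* $s$ is the number of hidden nodes at which $\sigma_a$ is not affine. The *width* $w$ is the largest $n_a$. A node counts once, however many pieces its map has. For $J\subseteq V$, we write $n(J)=\sum_{a\in J}n_a$.

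**Definition 2.** A network is *modular* if its DAG, with the input as source and the output as sink, is obtained from single arcs by the following operations.

- **O1. Series:** identify the sink of one graph with the source of another.
- **O2. Parallel and fusion:** identify the sources of two graphs, and identify their sinks.

We denote by $S_w(f)$ the least size of a modular network of width at most $w$ that computes $f$.

The width constrains only the channels between modules. A block consisting of an affine map, a point-wise activation, and another affine map may contain any number of neurons, since these can be placed in parallel as scalar nodes.

Our lower bounds apply to a larger class of graphs.

**Definition 3.** A *tree decomposition* is a tree whose vertices are labelled by subsets of $V$, called bags, with two properties. For each hidden node, the bags containing it form a non-empty subtree. For each arc between hidden nodes, some bag contains both ends. The *bag width* $k$ of a network is the minimum, over tree decompositions, of the largest value of $n(X)$ over the bags $X$.

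For scalar nodes, $k$ is one more than the treewidth of the hidden graph. Arcs from the input and to the output do not affect $k$. Series-parallel graphs have treewidth at most two [20], so
$$k\le 3w\quad\text{for every modular network.}\tag{2}$$
Similarly, $k\le2w$ for a chain in which every node may read the input and write to the output.

### 3.3 Conversion by recomputation

**Example 4 (pyramid).** Set
$$y^1_i=|x_i|,\qquad y^{j+1}_i=|y^j_i-y^j_{i+1}|\quad(1\le i\le d-j),\qquad G_d(\mathbf x)=y^d_1 .$$
This is a one-channel convolutional network with filter $(1,-1)$. As a DAG, it has width one and size $d(d+1)/2$. If we halve the filter and regard each row as one node, all weight matrices have spectral norm at most one. A multiple of $G_d$ therefore meets the stability condition of [1].

**Example 5 (dense network).** Let $\mathbf A\in\mathbb R^{N\times N}$ be strictly lower triangular, and set
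$$\mathbf z=\mathbf W\mathbf x+\mathbf b+\mathbf A\,\mathrm{ReLU}(\mathbf z),\qquad F(\mathbf x)=\mathbf c^\top\mathrm{ReLU}(\mathbf z).\tag{3}$$
Each of the $N$ neurons reads the input and all earlier neurons.

**Lemma 6.** *(i) $S_w(G_d)\le2^{\lceil 3d/w\rceil}$. (ii) If $F$ is computed by a network with $N$ hidden nodes, all scalar, then $S_w(F)\le2^{\lceil N/w\rceil}$.*

*Proof.* A network in which every hidden node has exactly one outgoing arc is modular, once we add any missing arcs from the input with zero weights. Indeed, the sub-network ending at a node is the parallel composition of its input arc and the sub-networks ending at its hidden predecessors, each followed by one arc.

(i) For $w=1$, unfold the pyramid into a binary tree with $2^d-1$ nodes. For $w\ge2$, put $q=\lfloor w/2\rfloor\ge w/3$, and regard $\mathbf x$ as row zero. Call at most $q$ consecutive entries of a row a block. A block in row $j$ is a CPWL function of at most $2q$ consecutive entries in row $\max(j-q,0)$. One node of dimension $2q$ can thus compute it from the input or from at most two earlier blocks. Computing those blocks separately gives a binary tree with $\lceil d/q\rceil$ levels.

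(ii) Divide a topological ordering into $m=\lceil N/w\rceil$ consecutive groups of at most $w$ neurons. Each group is a single node of the form (1), whose argument collects the contributions of the input and the earlier groups. Let $\mathcal T_i$ consist of group $i$ fed by fresh copies of $\mathcal T_1,\dots,\mathcal T_{i-1}$. It has $2^{i-1}$ nodes. The output reads one copy of each $\mathcal T_i$, for a total of $2^m-1$ nodes. ∎

In both constructions, each node can be expanded into a chain of at most $w$ nodes that apply only the original scalar activations or the identity to each coordinate. Insisting on point-wise activations therefore costs at most a further factor $w$.

## 4 Lower bounds for general DNNs

### 4.1 Un-rectifying and the rank of a sub-network

Fix a network $\mathcal N$ and a point $\mathbf x_0$. By Lemma 1, $\mathcal N[\mathbf x_0]$ is computed on the same DAG, with no biases and with each $\sigma_a$ replaced by a homogeneous CPWL map.

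Every CPWL map is computed by a finite ReLU network [22]. If the map is homogeneous, localizing that network at zero removes its biases. We may therefore expand each node $a$ into an acyclic collection of scalar *units*. Each unit receives a linear combination of earlier values and applies ReLU, the identity, or the zero map. The node receives outside values only through $n_a$ identity units, and it sends out only the $n_a$ coordinates of $\mathbf h_a$.

Units that apply ReLU are called *live*. Nodes at which the original map is affine are expanded without live units. Size and bag width always refer to the original nodes.

To *un-rectify at $\mathbf v$*, we evaluate the expanded network at $\mathbf v$ and update its live units:

- a unit that receives a positive value becomes the identity;
- a unit that receives a negative value becomes the zero map;
- a unit that receives zero stays live.

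By Lemma 1, this changes the network function from $f$ to $f[\mathbf v]$. The graph and the weights are unchanged, so the operation can be repeated.

For $J\subseteq V$, let $\partial J$ be the set of hidden nodes outside $J$ joined to $J$ by an arc in either direction. A vector
$$\boldsymbol\xi\in\mathbb R^d\times\mathbb R^{n(\partial J)}$$
assigns values to $\mathbf x$ and to $\mathbf h_b$ for $b\in\partial J$. These values are treated as independent variables; they need not arise from an evaluation of the whole network. Given $\boldsymbol\xi$, the units in $J$ can be evaluated in topological order. Define
$$K_J=\{\boldsymbol\xi:\ \text{every live unit in }J\text{ receives zero}\}.$$

**Lemma 7.** *The set $K_J$ is a linear subspace. Its codimension $r(J)$, called the rank of $J$, has the following properties.*

*(i) If $J$ and $J'$ are disjoint, then $r(J\cup J')\le r(J)+r(J')$.*

*(ii) We have $r(J)\le n(J)$, and $r(J)=0$ if $J$ has no live units.*

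*(iii) If $r(V)=0$, then the network function is linear.*

*Proof.* Define the *muted* evaluation of $J$ by forcing every live unit to output zero. It is linear in $\boldsymbol\xi$. If all live units receive zero in either the true or the muted evaluation, then the two evaluations agree, by induction in topological order. Thus $K_J$ is the kernel of the linear map that lists the values received by live units in the muted evaluation.

(i) The muted evaluation of $J\cup J'$ at $\boldsymbol\xi$ restricts to the muted evaluation of $J$ at $\mathbf P\boldsymbol\xi$. Here $\mathbf P$ is the linear map that reads off $\mathbf x$ and the values on $\partial J\subseteq J'\cup\partial(J\cup J')$. Define $\mathbf P'$ likewise for $J'$. Then
$$K_{J\cup J'}=\{\boldsymbol\xi:\ \mathbf P\boldsymbol\xi\in K_J,\ \mathbf P'\boldsymbol\xi\in K_{J'}\},$$
which is defined by at most $r(J)+r(J')$ linear equations.

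(ii) If the $n_a$ values entering node $a$ vanish, all of its units receive zero. Hence $r(\{a\})\le n_a$, and (i) gives the first claim. The second is immediate.

(iii) If $K_V=\mathbb R^d$, the true and muted evaluations agree at every input. ∎

Let $H_J\subseteq\mathbb R^d$ be the projection of $K_J$ onto the input coordinates.

**Lemma 8.** *Suppose that the network has been un-rectified successively at $\mathbf v_1,\dots,\mathbf v_t$.*

*(i) The subspace $H_J$ contains $\mathbf v_1,\dots,\mathbf v_t$. If $r(J)>n(\partial J)$, then $H_J\ne\mathbb R^d$.*

*(ii) Un-rectifying at a further point $\mathbf v$ does not increase $r(J)$. If $\mathbf v\notin H_J$, it decreases $r(J)$ by at least one.*

*Proof.* Consider one un-rectification, at a point $\mathbf v$. Let $\boldsymbol\xi(\mathbf v)$ consist of $\mathbf v$ and the values on $\partial J$ when the whole network is evaluated at $\mathbf v$. We claim that the new subspace satisfies
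$$K_J^{\rm new}\supseteq K_J+\mathbb R\,\boldsymbol\xi(\mathbf v).\tag{4}$$
At a vector of $K_J$, every formerly live unit receives zero. It outputs zero under any of the three maps, so the evaluation is unchanged and the vector lies in $K_J^{\rm new}$. At $\boldsymbol\xi(\mathbf v)$, each new map agrees with the old one on the value received. The evaluation is again unchanged, and the units that remain live receive zero by definition. Since $K_J^{\rm new}$ is a subspace, (4) follows.

Applying (4) at each earlier step proves the first claim of (i). The second follows from
$$\dim H_J\le\dim K_J=d+n(\partial J)-r(J).$$
Finally, $\mathbf v\notin H_J$ implies $\boldsymbol\xi(\mathbf v)\notin K_J$, so (4) proves (ii). ∎

### 4.2 A trade-off between size and bag width

Lemma 8 suggests choosing points that avoid any given subspace with good probability, while keeping the target function non-linear.

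**Definition 9.** Let $0<p\le1$. A homogeneous CPWL function $f$ on $\mathbb R^d$ is *$(p,T)$-persistent* if there are random vectors $\mathbf v_1,\dots,\mathbf v_T$, taking finitely many values, that satisfy the following conditions.

**(P1)** For every $0\le t<T$, every possible history $\mathbf v_1,\dots,\mathbf v_t$, and every proper subspace $H$ containing that history,
$$\Pr(\mathbf v_{t+1}\notin H\mid\mathbf v_1,\dots,\mathbf v_t)\ge p .$$

**(P2)** For every outcome, $f[\mathbf v_1]\cdots[\mathbf v_T]$ is not linear.

It suffices to check (P1) for hyperplanes through the origin.

**Theorem 10.** *Let $\mathcal N$ have size $s$ and bag width $k$. If $\mathcal N[\mathbf x_0]$ is $(p,T)$-persistent for some $\mathbf x_0$, then*
$$k\log_2(2s)\ge\frac{pT}{53}.$$

*Proof.* The proof is given in Appendix A. ∎

The idea is to split the graph recursively into parts with boundary dimension $O(k)$, using $O(\log s)$ levels. Once the parts of a set have rank $O(k)$, so does the set. An expected $O(k/p)$ further steps then reduce its rank to the bound needed at the next level.

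### 4.3 The pyramid

**Theorem 11.** *Every network satisfying $\mathcal N(\mathbf x)=G_d(\mathbf x)+o(\|\mathbf x\|)$ as $\mathbf x\to\mathbf 0$ has $k\log_2(2s)\ge(d-1)/106$. Moreover,*
$$\frac{d-1}{318\,w}-1\le\log_2S_w(G_d)\le\Big\lceil\frac{3d}{w}\Big\rceil .$$

*Proof.* The hypothesis gives $\mathcal N[\mathbf 0]=G_d$. By Theorem 10, (2), and Lemma 6, it suffices to show that $G_d$ is $(1/2,d-1)$-persistent.

For $m\ge2$, we have $G_m=G_{m-1}\circ\Delta_m$, where $\Delta_m(\mathbf z)_i=|z_i|-|z_{i+1}|$. We construct the random vectors so that
$$G_d[\mathbf v_1]\cdots[\mathbf v_t]=G_{d-t}\circ\mathbf L_t,\tag{5}$$
where $\mathbf L_t:\mathbb R^d\to\mathbb R^{d-t}$ is a linear surjection with kernel $\operatorname{span}(\mathbf v_1,\dots,\mathbf v_t)$. Start with $\mathbf L_0=\mathbf I$.

Suppose that $m=d-t\ge2$. Draw $\boldsymbol\varepsilon$ uniformly from $\{-1,1\}^m$, and let $\mathbf v_{t+1}$ be the solution of $\mathbf L_t\mathbf v=\boldsymbol\varepsilon$ of least norm. Near $\boldsymbol\varepsilon$, the map $\Delta_m$ equals the linear map
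$$(\mathbf E\mathbf z)_i=\varepsilon_iz_i-\varepsilon_{i+1}z_{i+1},$$
which is surjective and has kernel $\mathbb R\boldsymbol\varepsilon$. Hence $G_m(\boldsymbol\varepsilon+\delta\mathbf z)=\delta\,G_{m-1}(\mathbf E\mathbf z)$ for small $\delta\ge0$. This proves (5) at step $t+1$, with $\mathbf L_{t+1}=\mathbf E\mathbf L_t$.

A hyperplane containing $\ker\mathbf L_t$ has the equation $\boldsymbol\alpha^\top\mathbf L_t\mathbf x=0$ for some $\boldsymbol\alpha\ne\mathbf 0$. Choose $i$ with $\alpha_i\ne0$. Once the other signs are fixed, at most one value of $\varepsilon_i$ gives $\boldsymbol\alpha^\top\boldsymbol\varepsilon=0$. This proves (P1) with $p=1/2$. After $d-1$ steps, (5) is the absolute value of a non-zero linear form, which proves (P2). ∎

### 4.4 Dense networks with generic weights

The preceding proof uses points at which many neurons receive zero at once because of the special weights. An exponential cost also occurs without such coincidences.

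**Theorem 12.** *Let $d\ge N\ge2$. For all parameters $(\mathbf W,\mathbf b,\mathbf A,\mathbf c)$ outside the zero set of a non-zero polynomial, every network computing the function $F$ in (3) satisfies*
$$k\log_2(2s)\ge\frac{N-1}{106\,(1+\ln N)} .$$
*For these parameters,*
$$\frac{N-1}{318\,w\,(1+\ln N)}-1\le\log_2S_w(F)\le\Big\lceil\frac Nw\Big\rceil .$$

*Proof.* The proof is given in Appendix B. ∎

Theorem 10 also applies to functions that are not presented as networks.

**Example 13 (maximum cut).** Any network that computes the maximum cut value of the complete graph on $2m$ vertices from its real edge weights satisfies
$$k\log_2(2s)\ge\frac1{212}\Big(\frac{m}{\log_2(m+1)}-1\Big).$$
To prove this, consider the function
$$f(\mathbf Q)=\min\{\mathbf y^\top\mathbf Q\mathbf y:\ \mathbf y\in\{-1,0,1\}^m\}$$
on symmetric matrices. Write $\mathbf y$ as half the difference of two sign vectors. Then $\mathbf y^\top\mathbf Q\mathbf y$ is a quadratic form in $2m$ signs whose symmetric matrix depends linearly on $\mathbf Q$. Such a form equals the sum of the entries of its matrix minus four times the weight of a cut. A network for maximum cut thus gives one for $f$ with the same $s$ and $k$.

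Take $\mathbf v_t=\mathbf u_t\mathbf u_t^\top$, with independent uniform $\mathbf u_t\in\{0,1\}^m$. A non-zero linear form in $\mathbf v_t$ is a non-zero multilinear polynomial of degree at most two in $\mathbf u_t$. It remains a non-zero polynomial after fixing all variables outside a monomial of highest degree. Hence (P1) holds with $p=1/4$.

Each localization restricts the minimum to those $\mathbf y$ with $\mathbf u_t^\top\mathbf y=0$. If $(m+1)^T<2^m$, two distinct vectors in $\{0,1\}^m$ have the same inner products with $\mathbf u_1,\dots,\mathbf u_T$, and their difference remains feasible. The final function is then zero at $\mathbf I$ and negative at $-\mathbf I$. This proves (P2) with $T=\lceil m/\log_2(m+1)\rceil-1$, and Theorem 10 applies.

## 5 Conclusions

Nesting series, parallel, and fusion modules can be exponentially less efficient than using a general DAG. For the pyramid, widening the channels to dimension $w$ divides the exponent by a factor of order $w$, and no choice of weights or of maps satisfying (A) does better. Almost every dense network with at least as many inputs as neurons behaves in the same way, up to a logarithmic factor in the exponent. We do not know whether that factor can be removed.

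Two limits of the results should be noted. First, the lower bounds concern working channels narrower than the input. They do not address exact simulation by ReLU chains with more than $d$ working channels.

Second, agreement to first order cannot be replaced by uniform approximation on a cube in this model. Kolmogorov's theorem [23] writes every continuous function on a cube as $\sum_{j=0}^{2d}\Phi_j\big(\sum_{i=1}^d\phi_{ji}(x_i)\big)$ with continuous univariate maps. Approximating these maps by CPWL maps gives modular networks of width one and size at most $(d+1)(2d+1)$ with arbitrarily small error. A lower bound for approximation must therefore restrict the activations or the weights, and the stability condition of [1] is a natural candidate.

## Appendix A. Proof of Theorem 10

Since $\mathcal N[\mathbf x_0]$ is not linear, we have $s,k\ge1$. Expand it into units as in Section 4.1, and un-rectify at the random vectors of Definition 9. Let $r_t(J)$ be the rank of $J$ after $t$ steps, and let $\mathcal F_t$ denote the history up to that time. Put $\lambda=(1-p/2)^{-1}$.

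**Step 1: the time needed to reduce a rank.** Fix $J\subseteq V$ and integers $b\ge n(\partial J)$ and $c\ge0$. Let $\tau$ be the first time at which $r_t(J)\le b$, with $\tau=T$ if there is none. Let $\theta\le T$ be a stopping time such that $r_\theta(J)\le b+c$ whenever $\theta<T$. We claim that
$$\mathbb E\,\lambda^\tau\le2^c\,\mathbb E\,\lambda^\theta.\tag{6}$$

Set $g_t=\max(r_t(J)-b,0)$. If $t<\tau$, Lemma 8(i) shows that $H_J$ is a proper subspace containing $\mathbf v_1,\dots,\mathbf v_t$. This subspace is determined by $\mathcal F_t$. By (P1) and Lemma 8(ii), the next step decreases $g_t$ by at least one with conditional probability at least $p$, and it never increases $g_t$. Thus
$$\mathbb E(2^{g_{t+1}}\mid\mathcal F_t)\le(1-p/2)\,2^{g_t}\qquad\text{on }\{t<\tau\}.$$
The process $\lambda^t2^{g_t}$, stopped at $\tau$, is therefore a supermartingale. On $\{\theta<\tau\}$, optional stopping gives
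$$\mathbb E(\lambda^\tau\mid\mathcal F_\theta)\le\lambda^\theta2^{g_\theta}\le2^c\lambda^\theta.$$
On $\{\theta\ge\tau\}$, we have $\lambda^\tau\le\lambda^\theta$. This proves (6).

**Step 2: separators.** For any non-negative weights $\mu$ on $V$, there is a partition $V=A\cup X\cup B$ with no arc between $A$ and $B$ such that
$$n(X)\le k,\qquad\mu(A),\mu(B)\le\tfrac23\mu(V).\tag{7}$$

We recall the argument. In a tree decomposition attaining $k$, some bag $X$ has the property that every component left after its removal has weight at most $\mu(V)/2$. Otherwise, let each vertex of the tree point toward the branch containing a heavier component. Two adjacent vertices then point at each other, which gives two disjoint sets of weight greater than $\mu(V)/2$.

If some component has weight at least $\mu(V)/3$, take it as $A$. If not, add components to $A$ until its weight first reaches $\mu(V)/3$ or none remain. The other components form $B$. This proves (7).

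**Step 3: splitting a set.** Let $s(J)$ count the nodes in $J$ whose original maps are not affine. Suppose that $n(\partial J)\le6k$. Apply (7) twice. The first weighting is the indicator of the nodes counted by $s(J)$. The second assigns $n_a$ to each $a\in\partial J$ and zero elsewhere. Denote the resulting partitions by $(A_1,X_1,B_1)$ and $(A_2,X_2,B_2)$.

The set $J$ is the disjoint union of $J_0=J\cap(X_1\cup X_2)$ and the four sets
$$J\cap Y_1\cap Y_2,\qquad Y_1\in\{A_1,B_1\},\quad Y_2\in\{A_2,B_2\},$$
which we call $J_1,\dots,J_4$. Consider a node of $\partial J_i$ outside $X_1\cup X_2$. It lies in the same $Y_1\cap Y_2$ as $J_i$. It therefore lies outside $J$ and belongs to $\partial J\cap Y_2$. Consequently,
$$n(J_0)\le2k,\qquad s(J_i)\le\tfrac23s(J),\qquad n(\partial J_i)\le2k+\tfrac23\cdot6k=6k\quad(1\le i\le4).\tag{8}$$

**Step 4: induction.** For a set with $n(\partial J)\le6k$, let $\tau_J$ be the stopping time of Step 1 with $b=6k$. We prove, for integers $m\ge0$, that
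$$s(J)<(3/2)^m\quad\Longrightarrow\quad\mathbb E\,\lambda^{\tau_J}\le2^{22km}.\tag{9}$$
For $m=0$, the set has no live units, so $\tau_J=0$.

For $m\ge1$, split $J$ as in Step 3 and put $\theta=\max_{1\le i\le4}\tau_{J_i}$. If $\theta<T$, Lemma 7, (8), and the monotonicity of ranks give
$$r_\theta(J)\le2k+4\cdot6k=6k+20k.$$
By (6) and the induction hypothesis,
$$\mathbb E\,\lambda^{\tau_J}\le2^{20k}\sum_{i=1}^4\mathbb E\,\lambda^{\tau_{J_i}}\le2^{20k+2}\,2^{22k(m-1)}\le2^{22km}.$$

**Step 5: the whole network.** We have $\partial V=\emptyset$. By (P2), Lemma 7(iii), and monotonicity, $r_t(V)\ge1$ for all $t\le T$. Apply (6) with $J=V$, $b=0$, $c=6k$, and $\theta=\tau_V$. In this application $\tau=T$. Using (9) with $m=\lfloor\log_{3/2}s\rfloor+1$, we obtain
$$\lambda^T\le2^{6k+22k(1+\log_{3/2}s)}.$$
Since $\ln\lambda\ge p/2$,
$$pT\le2\ln2\,\big(28+22\log_{3/2}s\big)\,k\le53\,k\log_2(2s).\qquad∎$$

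## Appendix B. Proof of Theorem 12

Put $\mathbf M=\mathbf I-\mathbf A$. We impose three conditions on the parameters.

**(G1)** The matrix $\mathbf W$ has rank $N$.

**(G2)** Every submatrix of $\mathbf M$ with rows $i_1>\dots>i_l$ and columns $j_1>\dots>j_l$, where $j_a\le i_a$ for all $a$, is non-singular.

**(G3)** Whenever every neuron except one, say $i$, is replaced by the identity or the zero map, the resulting coefficient of $\mathrm{ReLU}(z_i)$ in the output is non-zero.

Condition (G1) holds wherever a fixed $N\times N$ minor of $\mathbf W$ is non-zero. The determinant in (G2) contains the monomial $\prod_{a:\,j_a<i_a}A_{i_aj_a}$, which arises from exactly one permutation. The coefficient in (G3) is $c_i$ plus a polynomial in $\mathbf A$ and $c_{i+1},\dots,c_N$. All three conditions therefore hold outside the zero set of a finite product of non-zero polynomials.

Define
$$\mathbf u_i^+=\mathbf M\mathbf e_i,\qquad\mathbf u_i^-=-\mathbf e_i.$$

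**Lemma 14** (cf. [21]). *Assume (G2). Let $\boldsymbol\alpha\in\mathbb R^N$ be non-zero, and let $m$ be its largest non-zero index. At most $m-1$ of the $2m$ vectors $\mathbf u_i^\pm$ with $i\le m$ are orthogonal to $\boldsymbol\alpha$.*

*Proof.* Let
$$P=\{i\le m:\alpha_i\ne0\},\qquad Z=\{i\le m:\boldsymbol\alpha^\top\mathbf M\mathbf e_i=0\}.$$
The number to be bounded is $|Z|+m-|P|$, so we must show that $|Z|<|P|$. Note that $m\in P\setminus Z$.

Suppose otherwise, and take the largest $l\le m$ for which $Z'=Z\cap[l,m]$ has at least as many elements as $P'=P\cap[l,m]$. Then $l<m$, and maximality gives $|Z'|=|P'|$. List $P'$ as $i_1>i_2>\cdots$ and $Z'$ as $j_1>j_2>\cdots$.

If $j_a>i_a$ for some $a$, the interval $[j_a,m]$ contains $a$ elements of $Z$ and fewer than $a$ elements of $P$. Since $j_a>l$, this contradicts maximality. Hence (G2) applies to the submatrix $\mathbf M_{P',Z'}$. Because $\mathbf M$ is lower triangular, the definition of $Z$ gives $\boldsymbol\alpha_{P'}^\top\mathbf M_{P',Z'}=\mathbf 0$. This forces $\boldsymbol\alpha_{P'}=\mathbf 0$, although $m\in P'$. ∎

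We now prove the theorem. By (G1), there is an affine map $\phi:\mathbb R^N\to\mathbb R^d$ with $\mathbf W\phi(\mathbf x)+\mathbf b=\mathbf x$. Composing a network with $\phi$ changes neither its size nor its bag width. It therefore suffices to consider the homogeneous function $f=F\circ\phi$, given by
$$\mathbf z=\mathbf x+\mathbf A\,\mathrm{ReLU}(\mathbf z),\qquad f(\mathbf x)=\mathbf c^\top\mathrm{ReLU}(\mathbf z).\tag{10}$$

Suppose that some neurons in (10) have been replaced by identity or zero maps, and that neuron $i$ is still live. For the input $\mathbf u_i^\pm$, the unique solution of the triangular system is $\mathbf z=\pm\mathbf e_i$. Un-rectifying at this input makes neuron $i$ linear and leaves all other neurons unchanged.

We perform $N-1$ such steps. At each step, list the live indices in increasing order, choose the $l$-th with probability proportional to $1/l$, and choose a sign uniformly. The next point is the corresponding vector $\mathbf u_i^\pm$. Each of the $2q$ vectors belonging to the first $q$ live indices is chosen with probability at least
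$$\frac1{2q\,(1+\ln N)}.$$

Let $\boldsymbol\alpha^\perp$ be a hyperplane containing the points chosen so far. Let $m$ be the largest non-zero index of $\boldsymbol\alpha$, and let $q$ be the number of live indices in $[1,m]$. The earlier choices account for $m-q$ of the orthogonal vectors counted in Lemma 14. Hence $q\ge1$, and at most $q-1$ of the $2q$ vectors belonging to these live indices lie in $\boldsymbol\alpha^\perp$. At least $q+1$ lie outside it, so (P1) holds with
$$p=\frac1{2(1+\ln N)}.$$

After $N-1$ steps, one neuron $i$ remains live. Its argument is a linear form in which $x_i$ has coefficient one. By (G3), the output is a linear function plus a non-zero multiple of the ReLU of this form. This proves (P2).

Thus $f$ is $(p,N-1)$-persistent, and Theorem 10 gives the first assertion. The second follows from (2) and Lemma 6(ii). ∎
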